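# Sample Complexity of Probabilistic Roadmaps via Lifted Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least number $N$ of samples in $[0,1]^d$ with which a probabilistic roadmap of connection radius $r$ solves every $\delta$-clear problem within $1+\epsilon$ times the shortest $\delta$-clear length. For every fixed finite $\epsilon$, the published upper and lower bounds differ by a factor exponential in $d$. Let $V(\rho)$ be the volume of a ball of radius $\rho$. For $\epsilon\le 1/6$ we prove

$$N\le \frac{e^{O(\sqrt d)}}{V(\rho_*)},\qquad \rho_*=\min\Big\{\frac{2\delta}{\sqrt5},\ \frac r2\sqrt{2\epsilon+\epsilon^2}\Big\}.$$

For $\delta\le 1/(10d)$, both terms are optimal as $d\to\infty$, including their constants: the first as $\epsilon\to0$, and the second whenever $r\le1/2$. For $\epsilon\ge3/5$ and $r\ge2\delta$, we show that $e^{O(\sqrt d)}/V(\delta)$ samples suffice, which matches the exponential rate of the lower bound of Tsao, Solovey and Pavone. In fixed dimension and for small $\delta,r,\epsilon$, we show that $N$ has order $\delta^{-d}+r^{-d}\epsilon^{-(d-1)/2}$, up to a factor $\log(2/\epsilon)$.

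## I. Introduction

The Probabilistic Roadmap Method (PRM) [1] plans motions on a graph whose vertices are sampled configurations and whose edges are short collision-free segments. Its cost is driven by the number of samples, so it is natural to ask how many are needed for a prescribed path quality.

Tsao, Solovey and Pavone [2] formalized this question through $(\delta,\epsilon)$-completeness. For small $\delta$, and up to factors polynomial in $d$, they proved that $1/V(\delta)$ samples are necessary and $2^d/V(\alpha\delta)$ are sufficient, where $\alpha=\epsilon/\sqrt{1+\epsilon^2}$. They left the true dependence on the dimension open. Later constructions [3], [4] reduce the factor $2^d$ but retain the factor $\alpha^{-d}$.

**Statement of Contributions:** We improve both the necessary and the sufficient conditions of [2]. For $\delta\le1/(10d)$, this determines the sample complexity in the following regimes.

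| Stretch | Connection radius | Sample complexity | Up to a factor |
|---|---|---|---|
| $0<\epsilon\le1/6$ | $r\le1/2$ and $\frac r2\sqrt{2\epsilon+\epsilon^2}\le\frac{2\delta}{\sqrt5}$ | $1/V\big(\frac r2\sqrt{2\epsilon+\epsilon^2}\big)$ | $e^{O(\sqrt d)}/\sqrt\epsilon$ |
| $0\le\epsilon\le1/6$ | unrestricted | $(\sqrt5/2)^d/V(\delta)$ | $e^{O(\sqrt d+d\sqrt\epsilon)}$ |
| $\epsilon\ge3/5$ | $r\ge2\delta$ | $1/V(\delta)$ | $e^{O(\sqrt d)}$ |

The first row includes the connection radius used in [2]–[4]. The other two show that vanishing $\epsilon$ costs $(\sqrt5/2+o(1))^d$ times as many samples as feasibility. We also obtain nearly matching bounds in every fixed dimension.

Section II reviews earlier work and Section III gives definitions. Section IV states the results, Section V outlines the arguments, and Section VI lists open questions. Complete proofs are in Sections VII and VIII.

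## II. Related work

Asymptotic optimality of PRM was established for random samples in [5] and for low-dispersion deterministic samples in [6].

The closest earlier work is [2], together with its successors [3], [4]. All three rely on the criterion that an $\alpha\delta$-net is $(\delta,\epsilon)$-complete with radius

$$r_0=2\delta(1+\epsilon)/\sqrt{1+\epsilon^2}.$$

The net is greedy in [2], a staggered grid in [3], and the lattice $A_d^*$ in [4]. Combining the criterion with Rogers' coverings [7] removes the exponential gap when $\epsilon=\infty$. For finite $\epsilon$ it cannot do so, because every $\alpha\delta$-net of $[\delta,1-\delta]^d$ has at least $(1-2\delta)^d/V(\alpha\delta)$ points.

We borrow several ideas. That sideways errors affect length only to second order is used in geodesic estimation [8], [9]. Confining short paths to ellipsoids, and the exponent $(d-1)/2$, are familiar from Steiner spanners [10]. Hitting all sets of a given shape and volume by means of bounded VC dimension is standard in work on Danzer sets [11]. Our lower bounds use the translation argument of [2], applied to different instances.

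## III. Preliminaries

Throughout, $d\ge2$ and norms are Euclidean. We write $V(\rho)=c_d\rho^d$, where $c_d$ is the volume of the unit ball. The letters $c,C$ denote positive absolute constants, and

$$k:=\sqrt{(1+\epsilon)^2-1}.$$

### A. Motion planning

A problem $\mathcal M=(\mathcal F,x_{\rm start},x_{\rm goal})$ consists of a free space $\mathcal F\subset[0,1]^d$ and two of its points. A rectifiable path between these points is *$\delta$-clear* if its closed $\delta$-neighborhood lies in $\mathcal F$. The problem is $\delta$-clear if such a path exists, and $\mathrm{OPT}_\delta$ is the infimum of the lengths of such paths.

### B. Probabilistic roadmaps and completeness

Let $\mathcal X\subset[0,1]^d$ be finite and $r\in(0,\infty]$. The graph $G_{\mathcal M}(\mathcal X,r)$ has vertex set $(\mathcal X\cup\{x_{\rm start},x_{\rm goal}\})\cap\mathcal F$. Its edges are the segments between vertices that lie in $\mathcal F$ and have length at most $r$.

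**Definition 1** ([2]). The pair $(\mathcal X,r)$ is *$(\delta,\epsilon)$-complete* if, for every $\delta$-clear $\mathcal M$, the graph $G_{\mathcal M}(\mathcal X,r)$ contains a path from start to goal of length at most $(1+\epsilon)\mathrm{OPT}_\delta$. We write $N(\delta,\epsilon,r)$ for the least size of such an $\mathcal X$.

As in [3], [4], the inequality is non-strict, which permits $\epsilon=0$.

### C. Sampling distributions

A *cell* is an intersection of at most three sets $\{x:P(x)\le0\}$, where each $P$ is a polynomial of degree at most two. Our sample sets are hitting sets for cells.

**Lemma 1 (Hitting sets).** *Let $D>0$ and $0<v\le D^d$. Some set of at most $Cd^2v^{-1}\log\big((3dD)^d/v\big)$ points of $[0,1]^d$ meets every cell contained in $[0,1]^d$ that has diameter at most $D$ and volume at least $v$.*

The proof is in Section VIII-A.

## IV. Sample Complexity of PRM

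### A. Main results

**Theorem 1 (Necessary Conditions).** *Let $0<\delta\le1/(10d)$ and $0\le\epsilon\le1$.*

1. *For every $r\in(0,\infty]$,*
$$N(\delta,\epsilon,r)\ge\frac{c\,d^{-3/2}e^{-9d\sqrt\epsilon}}{V(2\delta/\sqrt5)}.$$
2. *If $\epsilon>0$ and $r\le1/2$, then*
$$N(\delta,\epsilon,r)\ge \frac{c\sqrt\epsilon}{V(kr/2)}.$$

**Theorem 2 (Sufficient Conditions).** *Let $0<\delta\le1/2$.*

1. *Let $0\le\epsilon\le1/6$ and $r\in(0,\infty]$, with $r=\infty$ if $\epsilon=0$. Put $\rho_*=\min\{2\delta/\sqrt5,\ kr/2\}$, omitting the second term when $r=\infty$. Then*
$$N(\delta,\epsilon,r)\le e^{C\sqrt d}/V(\rho_*).$$
2. *If $\epsilon\ge3/5$ and $r\ge2\delta$, then*
$$N(\delta,\epsilon,r)\le e^{C\sqrt d}/V(\delta).$$

The proofs are in Sections VII-A and VII-B.

### B. Discussion

Assume $\delta\le1/(10d)$. By Stirling's formula, [2, Theorem 1] gives $N\ge c/(\sqrt d\,V(\delta))$ for all $\epsilon$ and $r$. Together with Theorems 1 and 2, this shows that as $d\to\infty$,

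$$\big(N(\delta,\epsilon,\infty)\,V(\delta)\big)^{1/d}\longrightarrow\begin{cases}\sqrt5/2&\text{if }\epsilon=\epsilon(d)\to0,\\ 1&\text{if }\epsilon\ge3/5.\end{cases}$$

The lower bound of [2] thus has the correct rate for moderate stretch and is exponentially too small for small stretch.

Next, consider the radius $r_0$ of earlier work. For $0<\epsilon\le1/6$ we have $\rho_*=kr_0/2\ge\delta\sqrt{2\epsilon}$. Our sample set is then smaller than every $\alpha\delta$-net by a factor of at least $(2/\epsilon)^{d/2}e^{-O(\sqrt d)}$. For $1/6<\epsilon<3/5$, applying Theorem 2 with stretch $1/6$ gives $\rho_*\ge0.6\,\delta$, whereas $\alpha<0.52$. For $\epsilon\ge3/5$, the saving is $\alpha^{-d}e^{-O(\sqrt d)}$. The improvement is therefore exponential in $d$ for every fixed finite $\epsilon>0$, with no increase in the radius.

The constant $C$ in our proof is in the hundreds, and Lemma 1 is probabilistic. We do not claim smaller sample sets than [4] at practical values of $d$ and $\epsilon$.

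### C. Implications for fixed dimension

For fixed $d$, elongated cells reduce the gap $1/\sqrt\epsilon$ between the two theorems to a logarithm.

**Theorem 3 (Fixed Dimension).** *There are $a_d,b_d>0$ such that for $0<\delta\le1/(10d)$, $0<\epsilon\le1$ and $0<r\le1/2$,*

$$a_d\Big(\delta^{-d}+r^{-d}\epsilon^{-\frac{d-1}2}\Big)\le N(\delta,\epsilon,r)\le b_d\Big(\delta^{-d}+r^{-d}\epsilon^{-\frac{d-1}2}\log\frac2\epsilon\Big).$$

The proof is in Section VII-C. At $r=r_0$, this lowers the exponent of $1/\epsilon$ from $d$ in [2]–[4] to its optimal value $(d-1)/2$.

## V. Proof Sketches

### A. Proof sketch for Theorem 1

Take a long corridor with one bend, just sharp enough to hide the goal from the start. When $\epsilon$ is small, the bend leaves little spare length for moving out of the corridor's plane. We show that some interior vertex of any acceptable path lies within about $2\delta/\sqrt5$ of that plane. Every translate of this thin region must contain a sample. For part 2, we place the start and goal just over $r$ apart, which forces a sample into a thin ellipsoid.

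### B. Proof sketch for Theorem 2

In high dimension, most vectors in a ball of radius $\rho$ are almost orthogonal to any given direction. We therefore first solve an idealized problem in which each vertex is displaced by $\rho$ into a new orthogonal dimension. We call a solution a *lift*.

To build a lift, we remove pieces greedily from both ends of the path. Each piece gains more from shortcutting and from the allowed stretch than its displacements cost. The remaining middle piece needs at most one further vertex, and placing that vertex produces the constant $2/\sqrt5$.

We then replace the ideal displacements by real ones, one at a time. At each step the acceptable choices form a cell filling at least a quarter of a ball of radius $\rho$, so Lemma 1 supplies a sample.

## VI. Conclusion and future work

For $\delta\le1/(10d)$, we found the exponential rate of the sample complexity in the radius-limited regime, in the limit of vanishing $\epsilon$, and for moderate stretch. The exact rate for fixed $\epsilon\in(0,3/5)$ and unrestricted radius remains open. It is also open whether $e^{O(\sqrt d)}$ can be replaced by a polynomial, whether the logarithm in Theorem 3 is needed, and whether explicit sample sets attain these bounds.

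## VII. Proofs

The *energy* of a Lipschitz map $f$ on an interval $I$ is $E(f)=\int_I\|f'\|^2$. We use three elementary facts.

- The length of $f$ is at most $\sqrt{|I|E(f)}$, by Cauchy–Schwarz.
- If $f$ vanishes at both ends of $I$ and $A$ is affine, then $E(A+f)=E(A)+E(f)$.
- If $f$ vanishes at both ends and $t$ divides $I$ in the ratio $\lambda:(1-\lambda)$, then the first fact, applied on each side of $t$, gives

$$\|f(t)\|^2\le\lambda(1-\lambda)\,|I|\,E(f).\tag{1}$$

### A. Proof of Theorem 1

#### 1) The bound imposed by the clearance

Measure lengths in units of $\delta$, and write points as $(x_1,x_2,w)$ with $w\in\mathbb R^{d-2}$. Put

$$L=2\min\{\sqrt d,\epsilon^{-1/4}\},\qquad h^2=1+2/L^2,\qquad K=h^2+k^2(L^2+h^2),$$

with $L=2\sqrt d$ if $\epsilon=0$. Since $L\ge2$ and $k^2\le3\epsilon$,

$$1\le K\le1+\frac1{2d}+17\sqrt\epsilon.\tag{2}$$

Let $\mathcal F$ be the closed unit neighborhood of the two-segment path from $(-L,0,0)$ through $(0,h,0)$ to $(L,0,0)$. The lines containing these segments are at distance $h'=(h^{-2}+L^{-2})^{-1/2}>1$ from the origin. Hence the direct edge from start to goal is blocked.

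Let $Z$ be a polygonal solution of length at most $2(1+\epsilon)\sqrt{L^2+h^2}$, parametrized at constant speed on $[-1,1]$. Put $\zeta(t)=Z(t)-(Lt,0,0)$, and let $w(t)$ be its last $d-2$ coordinates. Then

$$E(\zeta)=E(Z)-2L^2\le2K,\qquad \|\zeta(t)\|^2\le K(1-t^2).\tag{3}$$

**Claim.** *Some interior vertex of $Z$ has $\|w\|^2\le4K/5$.*

Let $s=\|w(0)\|\le1$ and $v=1-\sqrt{1-s^2}$. The point $\zeta(0)=Z(0)$ is within distance $1$ of one of the two lines. Its projection to the $(x_1,x_2)$-plane therefore has norm at least $h'-\sqrt{1-s^2}\ge v$. In particular, $\|\zeta(0)\|^2\ge v^2+s^2=2v$.

Consider an edge of $Z$ whose time interval contains $0$. At least one of its ends is an interior vertex.

Suppose exactly one is. By symmetry, the edge runs from time $-1$ to a time $\mu\ge0$, so $\zeta(\mu)=(1+\mu)\zeta(0)$. By (3), $2v(1+\mu)\le K(1-\mu)$, that is, $1+\mu\le2K/(K+2v)$. Thus

$$\|w(\mu)\|^2\le\frac{4K^2v(2-v)}{(K+2v)^2}\le\frac{4K}{K+4}\le\frac{4K}5.$$

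The middle step uses the identity $(K+2v)^2-K(K+4)v(2-v)=(K-(K+2)v)^2$.

Suppose both ends are interior, and both have $\|w\|\ge R$ with $R^2>4K/5$. On each half of $[-1,1]$, the curve $w$ has length at least $2R-s>0$, and the planar part of $\zeta$ has length at least $v$. By (3),

$$K\ge v^2+(2R-s)^2.$$

The point $(s,v)$ lies on the unit circle about $(0,1)$, so its distance from $(2R,0)$ is at least $\sqrt{1+4R^2}-1$. Hence $4R^2\le K+2\sqrt K\le3K$, a contradiction. This proves the claim.

By the claim and (3), a complete sample set must meet

$$S=\{|x_1|\le L+\sqrt K,\ \ |x_2|\le\sqrt K,\ \ \|w\|^2\le4K/5\}.$$

Return to the original units. Using $c_{d-2}=dc_d/(2\pi)$ and (2),

$$\operatorname{vol}(S)\le Cd^{3/2}K^{d/2}\,V(2\delta/\sqrt5)\le Cd^{3/2}e^{9d\sqrt\epsilon}\,V(2\delta/\sqrt5).$$

The vectors $\tau$ with $\mathcal F+\tau\subset[0,1]^d$ form a set of volume

$$\big(1-2(L+1)\delta\big)\big(1-(h+2)\delta\big)(1-2\delta)^{d-2}\ge1/5.$$

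For each such $\tau$, the set $\mathcal X$ meets $S+\tau$, so $\tau\in\bigcup_{x\in\mathcal X}(x-S)$. Therefore $|\mathcal X|\operatorname{vol}(S)\ge1/5$, which proves part 1.

#### 2) The bound imposed by the connection radius

Take $\mathcal F=[0,1]^d$. Place the start and goal in $[\delta,1-\delta]^d$, differing by $r'>r$ in the first coordinate only. An acceptable path has an interior vertex. That vertex lies in the ellipsoid with these two foci and major axis $(1+\epsilon)r'$, whose volume is $V(kr'/2)(1+\epsilon)/k$.

Translating the instance as above and letting $r'\downarrow r$ gives

$$|\mathcal X|\,V(kr/2)\,\frac{1+\epsilon}{k}\ge(1-2\delta-r)(1-2\delta)^{d-1}\ge\frac15.$$

Since $k\ge\sqrt{2\epsilon}$, part 2 follows. ∎

### B. Proof of Theorem 2

#### 1) Proof setup

Let $p:[0,T]\to\mathbb R^d$ have unit speed, with $T>0$. For $I=[a,b]\subset[0,T]$ define

$$\Delta(I)=|I|^2-\|p(b)-p(a)\|^2=|I|\min_{z\in\mathbb R^d}\int_I\|p'-z\|^2.$$

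This quantity is continuous in $a,b$ and monotone under inclusion. The *chord* of $p$ on $I$ is the affine map that agrees with $p$ at $a$ and $b$. By (1), at relative position $\lambda$ in $I$, the squared distance between $p$ and its chord is at most $\lambda(1-\lambda)\Delta(I)$.

Embed $\mathbb R^d$ in a larger Euclidean space containing orthonormal vectors $\omega_1,\omega_2,\dots$ orthogonal to $\mathbb R^d$.

**Definition 2.** For a given $\epsilon$, a *$(\rho,\delta,r)$-lift* of $p$ is a continuous map $Z$ from $[0,T]$ into this space. It is affine on each piece of a partition $0=t_0<\dots<t_m=T$, agrees with $p$ at $0$ and $T$, and satisfies:

- **(L1)** $Z(t_i)\in\mathbb R^d+\rho\omega_i$ for $0<i<m$. One *exceptional* vertex may in addition have components in $[0,\rho]$ along the vectors $\omega_{i\pm1}$ of its interior neighbors.
- **(L2)** $\|Z(t)-p(t)\|\le\delta$ for all $t$.
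- **(L3)** Every edge has length at most $r$, and every piece $I$ has $\Delta(I)\le8\delta^2$.
- **(L4)** $E(Z)\le(1+\epsilon)^2T$.

**Lemma 2 (Lifting).** *Let $\rho>0$.*

1. *If $0\le\epsilon\le1/6$, then $p$ has a $(\rho,\sqrt5\rho/2,2\rho/k)$-lift, where $2\rho/0=\infty$.*
2. *If $\epsilon\ge3/5$, then $p$ has a $(\rho,\rho,2\rho)$-lift.*

**Lemma 3 (Rounding).** *Let $\Lambda=1+400/\sqrt d$ and $\rho\le\min\{\delta,r\}$. Suppose $\mathcal X$ meets every cell in $[0,1]^d$ of diameter at most $2\rho$ and volume at least $V(\rho)/4$. If $p$ is a $\Lambda\delta$-clear solution of $\mathcal M$ that has a $(\rho,\delta,r)$-lift, then $G_{\mathcal M}(\mathcal X,\Lambda r)$ contains a solution of length at most $(1+\epsilon)T$.*

To deduce Theorem 2, take $\rho=\rho_*/\Lambda$ in part 1 and $\rho=\delta/\Lambda$ in part 2. Since $\log(1/c_d)=O(d\log d)$, Lemma 1 gives a suitable $\mathcal X$ of size at most $Cd^3\log d/V(\rho)$. This is within the claimed bound, because $\Lambda^d\le e^{400\sqrt d}$.

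By Lemmas 2 and 3, the roadmap contains a solution at most $1+\epsilon$ times as long as any given $\delta$-clear path. Taking the infimum over these paths proves the theorem. It remains to prove the two lemmas.

#### 2) Lifting: reduction to one interval

We begin with Lemma 2(1). Rescale so that $\delta=1$ and $\rho^2=4/5$, and let $r=2\rho/k$. We have $k^2<2/5$, and hence $r>8/3$. If $k=0$, all checks of edge lengths below can be skipped.

Define the *cost* of an edge over $I$ as its energy minus $(1+k^2)|I|$. Condition (L4) says that the total cost is at most zero.

A *plain vertex* at an interior time $t$ is $p(t)+\rho\omega$, with its own vector $\omega$. At times $0$ and $T$ it is $p(t)$. A *plain edge* joins two plain vertices. If $\nu$ of its ends are interior, its squared length is $|I|^2-\Delta(I)+\nu\rho^2$. Its cost is therefore

$$\frac{\nu\rho^2-\Phi(I)}{|I|},\qquad\text{where }\Phi(I):=\Delta(I)+k^2|I|^2.\tag{4}$$

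Put $D_1=3.6\rho^2=2.88$ and $D_2=3\rho^2=2.4$. A plain edge with $\nu\in\{1,2\}$ and $\Delta(I)\le D_\nu$ satisfies (L2), because for $\lambda\in[0,1]$,

$$2.88\lambda(1-\lambda)+0.8\lambda^2\le1,\qquad 2.4\lambda(1-\lambda)+0.8\big(\lambda^2+(1-\lambda)^2\big)\le1.\tag{5}$$

If $\Phi(I)\le D_\nu$, it also satisfies (L3). Indeed, its squared length is at most $D_\nu/k^2+\nu\rho^2$, which equals $(0.9+k^2/4)r^2$ for $\nu=1$ and $(0.75+k^2/2)r^2$ for $\nu=2$.

Maintain an uncovered interval $J=[a,b]$, initially $[0,T]$. Let $g_a$ be the largest $g\le|J|$ for which $\Phi([a,a+g])$ is at most $D_1$ if $a=0$, and at most $D_2$ otherwise. Define $g_b$ symmetrically at the right end.

While $g_a+g_b<|J|$, remove the shorter of these two end pieces from $J$ and cover it by a plain edge. Each removed piece has $\Phi=D_\nu$. Since $\Phi(I)\le(1+k^2)|I|^2$, the process terminates.

A step leaves the longer end piece unchanged, so $\max\{g_a,g_b\}$ never decreases. Hence every removed piece is no longer than the final $J$.

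Let $j\in\{0,1,2\}$ be the number of endpoints of the final $J$ that lie in $(0,T)$. By (4), all removed pieces have negative cost. The $j$ removed pieces that touch $0$ or $T$ each have cost at most $-2.6\rho^2/|J|$. It therefore suffices to cover $J$, subject to (L1)–(L3), at a cost not exceeding the *allowance* $2.6j\rho^2/|J|$.

If $g_a<|J|/2$, put a plain vertex at time $a+g_a$. Both edges satisfy (L2) and (L3), since $g_a+g_b\ge|J|$. Their total cost is at most

$$-\frac{2\rho^2}{|J|}+\frac{2(1+j)\rho^2}{|J|},$$

which is within the allowance. The case $g_b<|J|/2$ is symmetric. From now on, we may assume that the plain edges over the two halves of $J$ satisfy (L2) and (L3).

Let $X_-$ and $X_+$ be the values of $\Delta$ on the left and right halves, and put $\sigma=X_-+X_+$. Reparametrize $J$ affinely by $[-1,1]$. This multiplies energies by $|J|/2$, and we scale costs in the same way. The symbols $|J|$ and $\Delta(J)$ keep their original values. The allowance becomes $1.3j\rho^2$, and the two plain half-edges together cost

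$$(2+j)\rho^2-\sigma-k^2|J|^2/2.$$

We are therefore done unless

$$\sigma+k^2|J|^2/2<1.6-0.24j.\tag{6}$$

Assume (6). Then $|J|^2\le(1-0.15j)r^2$, and

$$u:=1-5\sigma/8\in(0.15j,\,1].$$

On $[-1,1]$, write

$$p(t)=\text{chord}(t)+h(1-|t|)\,\mathbf e+\psi(t),$$

where $h\ge0$, $\mathbf e\in\mathbb R^d$ is a unit vector, and $\psi$ vanishes at $-1,0,1$. The energies of $\psi$ on the two halves are $X_\pm$. With $\lambda=1-|t|$,

$$\|\psi(t)\|^2\le\lambda(1-\lambda)X_\pm,\qquad E(p)=E(\text{chord})+2h^2+\sigma,\qquad\Delta(J)=4h^2+2\sigma.\tag{7}$$

Let $A$ be the single plain edge over $J$. Its cost is at most $j\rho^2/2$, and its squared length is at most $|J|^2+jk^2r^2/4\le r^2$. If $A$ satisfies (L2), then $h\le1$, so $\Delta(J)\le8$ and we are done. We may thus assume that $f=p-A$ satisfies

$$\max_t\|f(t)\|>1.\tag{8}$$

We distinguish two cases. Both use the following form of Cauchy–Schwarz, valid for $x,X\ge0$ and $\theta,\theta'>0$:

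$$\Big(\lambda x+\sqrt{\lambda(1-\lambda)X}\Big)^2\le\Big(\frac{x^2}{\theta}+\frac X{\theta'}\Big)\big(\theta\lambda^2+\theta'\lambda(1-\lambda)\big).\tag{9}$$

#### 3) Lifting: the case $j\ge1$ or $h^2\ge5u/4$

Here we move the plain midpoint toward $A$. Put $H=\|f(0)\|$, so that $H^2=h^2+j/5$. We first show that

$$H^2\ge\frac{4u}5\qquad\text{and}\qquad H^2\ge\frac{5(u-0.12j)^2}{4u}.\tag{10}$$

For $j=0$, both follow from $h^2\ge5u/4$.

For $j\ge1$, (5) and (8) force $\Delta(J)>D_j$. By (7), this gives $H^2>0.12+0.8u$ when $j=1$, and $H^2>0.2+0.8u$ when $j=2$. The first inequality of (10) follows.

For $j=2$, the second inequality follows from $0.45u+0.072/u\le0.8$. This holds at $u=0.3$ and $u=1$, and between them by convexity.

For $j=1$, we need a better bound on $H$. If $h^2+2\sigma/3\le4/5$, then (9) with $(\theta,\theta')=(1,3/2)$ gives

$$\|f(t)\|^2\le\tfrac45\Big(\lambda^2+\tfrac32\lambda(1-\lambda)+\big(1-\tfrac\lambda2\big)^2\Big)=\tfrac45\Big(1+\tfrac\lambda2-\tfrac{\lambda^2}4\Big)\le1,$$

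contrary to (8). Hence $H^2>1-2\sigma/3=(16u-1)/15$. The second inequality of (10) now follows from $11u/60+0.018/u\le7/30$. This holds at $u=0.15$ and $u=1$, and between them by convexity.

Put $\eta=\sqrt{u/5}$, so that $\eta\le\min\{H/2,\rho/2\}$. Use one new vertex,

$$Z(0)=p(0)-\eta\,f(0)/H+\rho\omega.$$

Its component along the vector of each interior neighbor is $\eta\rho/(2H)\in[0,\rho/4]$, so (L1) holds.

The two edges have total energy $E(A)+2(H-\eta)^2+2\rho^2$. By (10), the saving relative to the plain midpoint is

$$4H\eta-2\eta^2\ge2(u-0.12j)-0.4u=1.6-0.24j-\sigma.$$

This brings the cost within the allowance.

For (L2), apply (9) with $x=\eta$, $X=\sigma$ and $(\theta,\theta')=(1/5,8/5)$. Since $5\eta^2+5\sigma/8=1$, on either half we obtain

$$\begin{aligned}\|Z-p\|^2&\le\rho^2\lambda^2+\rho^2(1-\lambda)^2+\tfrac{\rho^2}2\lambda(1-\lambda)+\Big(\lambda\eta+\sqrt{\lambda(1-\lambda)\sigma}\Big)^2\\&\le\lambda^2+2\lambda(1-\lambda)+0.8(1-\lambda)^2\le1.\end{aligned}$$

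The third term in the first line bounds the cross term with the neighbor's vector.

Finally, each edge has length at most

$$\sqrt{r^2/4+2\rho^2}+\rho/2=r\Big(\sqrt{1/4+k^2/2}+k/4\Big)\le r,$$

so (L3) holds.

#### 4) Lifting: the case $j=0$ and $h^2<5u/4$

Here $A$ is the chord of the whole path, and we place the vertex off center. By symmetry, assume $X_-\ge X_+$. Put $K=h^2+\sigma/2$. The case hypothesis gives

$$K-0.8=h^2-0.8u<\min\{0.36h^2,\ 0.45\}.\tag{11}$$

By (8), and (9) with $(\theta,\theta')=(1,2)$, we have $h^2+X_-/2>1$. Write $K=1+2q$. Then

$$0\le X_+<4q<\tfrac12,\qquad h\le\frac{1+h^2}2=1+q-\frac\sigma4.\tag{12}$$

For $\mu\in\{1/5,1/4\}$, let $\varphi$ be the tent function on $[-1,1]$ with $\varphi(\pm1)=0$ and $\varphi(\mu)=1$. Define

$$y=\sqrt{(1-\mu^2)(1+2q)-\tfrac45},\qquad U(t)=y\varphi(t)+\sqrt{1-\tfrac45\varphi(t)^2},$$

$$\ell_\kappa(t)=\big(1+q(\kappa^{-1}-1)\big)(1-t)+\kappa t.$$

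We choose $\mu$ by the following scalar inequality, proved in Section VIII-B.

**Lemma 4.** *For each $q\in[0,1/8]$ there is $\mu\in\{1/5,1/4\}$ such that every $t\in[0,1]$ satisfies $\ell_\kappa(t)\le U(t)$ for some $\kappa\in(0,1/2]$.*

Set

$$Z=A+\varphi\cdot(y\,\mathbf e+\rho\omega).$$

Condition (L1) is clear. Condition (L4) holds because

$$E(Z)=E(A)+\frac{2(y^2+\rho^2)}{1-\mu^2}=E(A)+2K=E(p).$$

By (11), $y\le0.6h$. The piecewise linear function $M(t)=h(1-|t|)-y\varphi(t)$ is therefore nonnegative at its breakpoints, and hence everywhere. Consequently,

$$\|Z(t)-p(t)\|^2\le\big(M(t)+\|\psi(t)\|\big)^2+\tfrac45\varphi(t)^2.\tag{13}$$

Let $t\in[0,1]$ and $\kappa\in(0,1/2]$. By (7) and the AM–GM inequality,

$$h(1-t)+\|\psi(t)\|\le\Big(h+\frac{X_+}{4\kappa}\Big)(1-t)+\kappa t\le\ell_\kappa(t).$$

The last step uses $h\le1+q-X_+/2$ and $X_+\le4q$, both from (12). By Lemma 4, the left side is at most $U(t)$. Hence the right side of (13) is at most $1$.

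Now let $t=\lambda-1\in[-1,0]$, so that $M(t)=\lambda M(0)$ and $\varphi(t)=\lambda\varphi(0)$. Put

$$s=\sqrt{1-\tfrac45\varphi(0)^2}\in[2/3,\,0.7].$$

Lemma 4 at $t=0$ gives $y\varphi(0)+s\ge1+q$. With (12), this yields $0\le M(0)\le s-X_-/4$. Since $X_-<1.6<8s(1-s)$,

$$\frac{M(0)^2}{s^2}\le1-\frac{X_-}{2s}+\frac{X_-^2}{16s^2}\le1-\frac{X_-}2.$$

By (9) with $(\theta,\theta')=(s^2,2)$, the right side of (13) is at most

$$s^2\lambda^2+2\lambda(1-\lambda)+(1-s^2)\lambda^2\le1.$$

This proves (L2).

Each edge spans at most $5/8$ of $J$, with one end on $p$ and the other within distance $1$ of the corresponding point of $p$. Its length is thus at most $5r/8+1\le r$. Also $\Delta(J)=4K<5$. This proves (L3) and completes the proof of Lemma 2(1).

#### 5) Lifting for moderate stretch

For Lemma 2(2), rescale so that $\rho=1$. If $T\le2$, the chord of $p$ is a lift, since $\Delta([0,T])\le4$.

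Otherwise, use plain edges over $m=\lceil T/\sqrt2\rceil$ equal pieces. Each piece has $\Delta\le2$, so

$$\|Z-p\|^2\le2\lambda(1-\lambda)+\lambda^2+(1-\lambda)^2=1.$$

Each squared edge length is at most $2+2=4$. Moreover,

$$E(Z)/T\le1+2m(m-1)/T^2\le5/2<(8/5)^2.$$

Here we used $T>2$ when $m=2$, and $T^2>2(m-1)^2$ when $m\ge3$. ∎

#### 6) Rounding a lift to samples

We prove Lemma 3. Write

$$Z=Y+\rho\sum_i\varphi_i\omega_i,$$

where $Y$ takes values in $\mathbb R^d$. By (L1), $0\le\varphi_i\le1$ and $\varphi_i(t_i)=1$. Each $\varphi_i$ is nonzero on at most three pieces, and at most three of these functions are nonzero on any piece.

We process the interior vertices one at a time, with the exceptional vertex last. Step $i$ replaces $\rho\omega_i$ by a vector $w\in\mathbb R^d$ with $\|w\|\le\rho$, and so adds $\varphi_iw$ to $Y$. At all stages, $\xi=Y-p$ satisfies $\|\xi\|\le\delta+3\rho\le4\delta$, and the edges of $Y$ have length at most $r+3\rho\le4r$.

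Consider step $i$, with the current $Y$ and $\xi$. On a piece $I=[a,b]$ the derivative $Y'$ is constant, so

$$|I|\int_I\|\xi'\|^2=\|\xi(b)-\xi(a)\|^2+\Delta(I)\le72\delta^2.$$

Let $n_I$ be a unit vector parallel to $Y(b)-Y(a)$, chosen arbitrarily if that difference is zero. Summing over the pieces on which $\varphi_i$ is nonzero, define

$$Q(w)=\sum_I\Big(\frac2{\delta^2}\langle w,\xi(a)\rangle^2+\frac{2|I|}{\delta^2}\int_I\langle w,\xi'\rangle^2+\langle w,n_I\rangle^2\Big).$$

This is a positive semidefinite quadratic form of trace at most $3(32+144+1)=531$. On these pieces, Cauchy–Schwarz gives $\langle w,\xi(t)\rangle^2\le\delta^2Q(w)$.

Put $\gamma=33/\sqrt d$ and

$$W=\Big\{w:\ \|w\|\le\rho,\ \ Q(w)\le\gamma^2\rho^2,\ \ \Big\langle w,\int_0^T\varphi_i'Y'\Big\rangle\le0\Big\}.$$

The mean of $Q$ over the ball of radius $\rho$ is at most $531\rho^2/(d+2)$. By Markov's inequality, the second condition keeps at least half of the ball. The set that remains is centrally symmetric, so the third condition keeps at least half of it. Thus $W$ is a cell of volume at least $V(\rho)/4$.

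For every $w\in W$, the replacement has the following effects.

- The energy changes by $2\langle w,\int\varphi_i'Y'\rangle+(\|w\|^2-\rho^2)E(\varphi_i)\le0$.
- On an affected piece, $\|Z(t)-p(t)\|^2$ increases by at most $2|\langle w,\xi(t)\rangle|\le2\gamma\delta^2$.
- The squared length of an affected edge increases by at most $2\gamma\rho\cdot4r\le8\gamma r^2$.

Each piece is affected at most three times, and $1+24\gamma\le\Lambda^2$. Whatever choices are made, we therefore have $\|Z-p\|\le\Lambda\delta$ at every stage, and all edges have length at most $\Lambda r$.

Because the exceptional vertex comes last, step $i$ moves vertex $i$ to $Y(t_i)+w\in\mathbb R^d$, and later steps leave it there. By the previous paragraph, the whole cell $Y(t_i)+W$ lies within $\Lambda\delta$ of $p(t_i)$, hence in $\mathcal F\subset[0,1]^d$. We can thus choose $w$ so that the new vertex belongs to $\mathcal X$.

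The final $Z$ is a walk from start to goal in $G_{\mathcal M}(\mathcal X,\Lambda r)$. Its length is at most $\sqrt{T\,E(Z)}\le(1+\epsilon)T$. This proves Lemma 3 and Theorem 2. ∎

### C. Proof of Theorem 3

The lower bound follows from the two parts of Theorem 1, since $k^2\le3\epsilon$.

For the upper bound, Theorem 2 gives a set $\mathcal X_1$ of $O_d(\delta^{-d})$ points such that $(\mathcal X_1,\infty)$ is $(\delta/2,0)$-complete. Put $\beta=\min\{\delta/2,\ r\sqrt\epsilon/12\}$. Right circular cylinders are cells. Lemma 1 therefore gives a set $\mathcal X_2$ that meets every cylinder in $[0,1]^d$ of length $r/6$ and radius $\beta$, with

$$|\mathcal X_2|=O_d\Big(\frac{\log(r/\beta)}{r\beta^{d-1}}\Big).$$

If $\beta=\delta/2$, this is $O_d(\delta^{-d})$, because $\log(r/\beta)\le r/\beta$. Otherwise it is $O_d\big(r^{-d}\epsilon^{-(d-1)/2}\log(2/\epsilon)\big)$.

Let $p$ be a $\delta$-clear solution. Apply the completeness of $\mathcal X_1$ to the problem whose free space is the closed $\delta/2$-neighborhood of $p$. This gives a polygonal solution in that neighborhood, no longer than $p$, with interior vertices in $\mathcal X_1$.

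Divide each of its edges of length $D>r$ into $\lceil2D/r\rceil$ equal parts. These parts have length in $[r/3,r/2]$. Center a cylinder of the above shape at each division point, with its axis along the edge. These cylinders lie within $\delta$ of $p$, so each contains a point of $\mathcal X_2$.

Replace the edge by the chain through these points. The chain stays within $\beta$ of the edge, so it is collision-free. Each step advances along the edge by some $x\in[r/6,2r/3]$ and moves sideways by at most $2\beta\le x\sqrt\epsilon$. Its length is at most $x\sqrt{1+\epsilon}\le r$. Summing over the steps shows that $(\mathcal X_1\cup\mathcal X_2,r)$ is $(\delta,\epsilon)$-complete. ∎

## VIII. Appendix for Auxiliary Results

### A. Proof of Lemma 1

We use the net theorem [12], [13] in the following form. For a probability measure and a semialgebraic family of sets of VC dimension $m\ge1$, some set of $O(m\theta^{-1}\log(2/\theta))$ points meets every member of measure at least $\theta\in(0,1]$.

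Sets defined by one quadratic inequality are half-spaces in the $O(d^2)$ monomials, so they have VC dimension $O(d^2)$. Taking threefold intersections increases this by at most a constant factor [13]. Hence cells have VC dimension $O(d^2)$.

If $dD>1$, apply the net theorem to the uniform measure on $[0,1]^d$ with $\theta=v$. (If $v>1$, there is nothing to hit.)

Otherwise, divide $[0,1]^d$ into equal cubes with side in $[dD,2dD]$, and extend each by $D$ in every positive coordinate direction. Every subset of $[0,1]^d$ of diameter at most $D$ lies in one extended cube. The extended cubes have side at most $3dD$ and total volume at most $(1+1/d)^d\le e$. Apply the net theorem in each extended cube $R$ with $\theta=v/\operatorname{vol}(R)$. Take the union of the resulting sets and discard the points outside $[0,1]^d$. ∎

### B. Proof of Lemma 4

Choose $\mu,\kappa_1,\kappa_2$ as follows.

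| Range of $q$ | $\mu$ | $\kappa_1$ | $\kappa_2$ |
|---|---|---|---|
| (a) $[0,\,0.007]$ | $1/5$ | $3/8$ | $1/6$ |
| (b) $[0.007,\,0.04]$ | $1/4$ | $1/2$ | $2/7$ |
| (c) $[0.04,\,0.125]$ | $1/5$ | $1/2$ | $1/2$ |

We show that $\ell_{\kappa_1}\le U$ on $[0,0.1]$ and $\ell_{\kappa_2}\le U$ on $[0.1,1]$.

The function $U$ is concave in $t$ on each of $[0,\mu]$ and $[\mu,1]$, and $\ell_{\kappa_2}(1)=\kappa_2<1=U(1)$. It thus suffices to check $t\in\{0,\,0.1,\,\mu\}$. At these points $\varphi(t)=(1+t)/(1+\mu)$.

For fixed $t,\mu,\kappa$, the difference $U-\ell_\kappa$ is concave in $q$, so only the ends of each range need checking. In the table below, each entry gives $U$ rounded down, followed by the line value rounded up. At $t=0.1$ the larger of the two line values is shown.

| Range | $q$ | $t=0$ | $t=0.1$ | $t=\mu$ |
|---|---|---|---|---|
| (a) | $0$ | $1=1$ | $0.9391>0.9375$ | $0.8472>0.8334$ |
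| (a) | $0.007$ | $1.0137>1.0117$ | $0.9542>0.9482$ | $0.8636>0.8614$ |
| (b) | $0.007$ | $1.0090>1.0070$ | $0.9583>0.9563$ | $0.8353>0.8346$ |
| (b) | $0.04$ | $1.0673>1.0400$ | $1.0224>1.0186$ | $0.9081>0.8965$ |
| (c) | $0.04$ | $1.0721>1.0400$ | $1.0185>0.9860$ | $0.9338>0.9320$ |
| (c) | $0.125$ | $1.1937>1.1250$ | $1.1522>1.0625$ | $1.0796>1.0000$ |

The equality in the first row is exact: there $y=2/5$ and $U(0)=1/3+2/3$. ∎
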